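# Limits of Acceleration for Iterative Thresholding in Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal gradient method G-ISTA solves the $\ell_1$-penalized Gaussian likelihood problem without projecting onto the positive definite cone. Its iteration count is governed by $\kappa^2$, where $\kappa$ is the ratio of a priori upper and lower bounds on the eigenvalues of the optimal point. This paper determines how far step sizes and momentum can reduce that count. The methods considered use arbitrary positive step sizes and Nesterov-type extrapolation with arbitrary coefficients in $[0,1]$. They start from the usual diagonal matrix and must remain positive definite.

For $p\times p$ problems, the best schedule fixed in advance needs $\kappa\min\{\kappa,\sqrt p\}$ iterations to halve the objective gap in the worst case, up to factors polylogarithmic in $\kappa$. For $p\ge\kappa^2$, plain G-ISTA is optimal among these schedules up to a constant. FISTA with a constant step fixed in advance needs $\exp(\Omega(\min\{p,\kappa^2\}))$ iterations. On a block diagonal problem of very large dimension, the $\Omega(\kappa^2)$ bound also holds for adaptively chosen steps and momenta.

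## 1 Introduction

When the number of variables $p$ is comparable to the sample size, the inverse of the sample covariance matrix $S$ is a poor estimator, if it exists at all. A standard replacement is the penalized likelihood estimator

$$\Theta^*=\arg\min_{\Theta\succ0}F(\Theta),\qquad F(\Theta)=f(\Theta)+\rho\|\Theta\|_1,\qquad f(\Theta)=-\log\det\Theta+\langle S,\Theta\rangle, \tag{1}$$

where $\rho>0$ and $\|\Theta\|_1=\sum_{i,j}|\Theta_{ij}|$. Guillot, Rajaratnam, Rolfs, Maleki and Wong [1] proposed to compute it by G-ISTA, which iterates the map

$$\mathcal T_\zeta(V)=\eta_{\zeta\rho}\big(V-\zeta(S-V^{-1})\big).$$

Here $\eta_{\zeta\rho}$ is entrywise soft thresholding at level $\zeta\rho$. Their analysis rests on an invariance property. With $\alpha=(\|S\|_2+p\rho)^{-1}$ and $\zeta\le\alpha^2$, the map preserves the set $\{V\succeq\alpha I\}$, so no projection is needed. If $\Theta^*\preceq\beta I$ and $\kappa=\beta/\alpha$, the contraction factor they obtain is at best $1-2\kappa^{-2}$.

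The natural way to improve this is to add momentum. For a globally smooth, strongly convex loss, Nesterov's extrapolation would replace $\kappa^2$ by $\kappa$ at no extra cost per iteration. The invariance property, however, does not cover extrapolated points.

This paper shows that the obstruction is real, and measures it by the number of iterations needed to halve the objective gap from the diagonal starting point. Among predetermined schedules that stay in the cone, the best possible speedup over the $\kappa^2$ bound is $\max\{1,\kappa/\sqrt p\}$, up to logarithmic factors. The reason is that soft thresholding can drive one eigenvalue towards zero at high speed, at a time that depends on the data. A valid schedule must be able to stop this eigenvalue whenever it arrives.

Section 2 reviews earlier work, and Section 3 defines the problems and methods. The results are stated in Section 4. Section 5 constructs the hard examples, and Section 6 concludes. Proofs are in the supplementary material.

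## 2 Prior Work

### 2.1 First-order methods for Problem (1)

Atchadé, Mazumder and Chen [2] extend the analysis of [1] to elastic net penalties. They also show that the eventual rate is governed by the squared condition number of $\Theta^*$. The Nesterov-type methods of d'Aspremont, Banerjee and El Ghaoui [3] and Lu [4] enforce eigenvalue bounds through spectral decompositions. They lie outside the family studied here.

### 2.2 Acceleration and its limits

Under global smoothness, proximal gradient methods can be accelerated by momentum [5–7], and partly by step sizes alone [8, 9]. Ma and Chen [10] give a lower bound for the second approach. Under generalized smoothness, Vankov et al. [11] and Tyurin [12] run gradient descent first and accelerate afterwards. The upper bound below borrows this warm-up idea, together with heavily damped momentum of the kind studied in [6, 7]. Its additional ingredient is a uniform bound on the speed of the iterates.

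Acceleration is known to fail for relatively smooth problems [13, 14], in negatively curved spaces [15], and for the heavy-ball method [16]. Those results choose the objective from a large function class, whereas here only $S$ and $\rho$ can be chosen. For $\ell_1$-regularized PageRank, FISTA can do more work than ISTA by activating extra coordinates [17], which is a different mechanism.

For the schedules considered here, the best lower bound available from published work appears to be of order $\kappa$. It follows from the classical polynomial argument for quadratics (see [18]), which is reproduced as Lemma 7.

## 3 Methodology

### 3.1 The problem class

Let $p\ge2$ and $\kappa=\beta/\alpha\ge2$. Denote by $\mathcal P_p(\alpha,\beta)$ the set of $p\times p$ problems $(S,\rho)$ with

$$S\succeq0,\qquad \rho>0,\qquad \|S\|_2+p\rho\le1/\alpha,\qquad \Theta^*\preceq\beta I.$$

Thus $\alpha$ is at most the explicit lower bound used in [1]. The number $\beta$ may be any valid upper bound, and need not be the closed-form one given there. Throughout, $\Theta_0=\operatorname{diag}\big((S_{ii}+\rho)^{-1}\big)$, $F^*=F(\Theta^*)$ and $\Delta=F(\Theta_0)-F^*$.

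The following lemma collects known facts [1, 2, 5] in the form needed.

**Lemma 1.** *Let $(S,\rho)\in\mathcal P_p(\alpha,\beta)$.*

*(a) If $V\succeq aI\succ0$ and $\zeta\le a^2$, then $\mathcal T_\zeta(V)\succeq(a+\zeta/a-\zeta/\alpha)I$.*

*(b) The eigenvalues of $\Theta_0$ and $\Theta^*$ lie in $[\alpha,\beta]$. Moreover $\Delta\le p\log\kappa$ and $\|\Theta_0-\Theta^*\|_F^2\le2\beta^2\Delta$.*

*(c) G-ISTA with step $\alpha^2$ satisfies $F(\Theta_t)-F^*\le\kappa^2\Delta/t$.*

### 3.2 G-ISTA with momentum

A *schedule* of length $T$ consists of step sizes $\zeta_0,\dots,\zeta_{T-1}>0$ and momenta $\theta_1,\dots,\theta_{T-1}\in[0,1]$. Set $\theta_0=\theta_T=0$.

> **Algorithm 1: inertial G-ISTA**
>
> Set $V_0=\Theta_0$. For $t=0,\dots,T-1$:
>
> 1. *Threshold:* $\Theta_{t+1}=\mathcal T_{\zeta_t}(V_t)$.
> 2. *Extrapolate:* $V_{t+1}=\Theta_{t+1}+\theta_{t+1}(\Theta_{t+1}-\Theta_t)$.
>
> Output $\Theta_T=V_T$.

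This family contains G-ISTA with any step sizes, FISTA, Nesterov's constant momentum method, and their restarted versions.

A schedule is *admissible* for a problem if $V_0,\dots,V_T\succ0$. Each $\Theta_{t+1}$ is then positive definite as well, being a convex combination of $\Theta_t$ and $V_{t+1}$. The schedule *succeeds* if it is admissible and $F(\Theta_T)-F^*\le\Delta/2$.

Let $N(p,\kappa)$ be the least length of a schedule that succeeds on every problem in $\mathcal P_p(\alpha,\beta)$. The schedule may depend on $p$, $\alpha$ and $\beta$. Replacing $(S,\rho,\zeta_t)$ by $(S/a,\rho/a,a^2\zeta_t)$ multiplies all iterates by $a$, so $N$ depends on $\alpha$ and $\beta$ only through $\kappa$.

## 4 Convergence Analysis

The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

**Theorem 1.** *For all $p\ge2$ and $\kappa\ge2$,*

$$N(p,\kappa)\ \ge\ c\,\frac{\kappa\min\{\kappa,\sqrt p\}}{\log^3(2+\kappa/\sqrt p)}.$$

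*Proof.* See Section A.5. ∎

In particular, Lemma 1(c) gives $c\kappa^2\le N(p,\kappa)\le\lceil2\kappa^2\rceil$ whenever $p\ge\kappa^2$. In lower dimensions a partial acceleration is possible, and it nearly matches Theorem 1.

**Theorem 2.** *For all $p\ge2$ and $\kappa\ge2$,*

$$N(p,\kappa)\ \le\ C\kappa\min\{\kappa,\sqrt{p\log\kappa}\}.$$

*Proof.* See Section A.7. ∎

The accelerated schedule takes $K\asymp p\log\kappa$ plain steps and then uses the momenta $(t+3K)/(t+4K-1)$, $t=1,2,\dots$. Its damping grows with the dimension. With the usual damping, the worst-case cost is exponential.

**Theorem 3.** *Suppose that FISTA, with $\theta_t=(t-1)/(t+2)$ and a constant step $\zeta_t=\zeta$, succeeds in $T$ iterations on every problem in $\mathcal P_p(\alpha,\beta)$. Then, whatever the value of $\zeta$,*

$$T\ \ge\ c\exp\big(c\min\{p,\kappa^2\}\big).$$

*Proof.* See Section A.6. ∎

In the last result the problem is chosen before the schedule. It therefore covers line searches, Barzilai–Borwein steps, adaptive restarts, and rules that know the solution.

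**Theorem 4.** *For every sufficiently large $\kappa$ there is a block diagonal problem whose blocks belong to a class $\mathcal P_n(\alpha,\beta)$ with $\beta/\alpha=\kappa$ and $n\le\kappa^2$, and on which every successful schedule has length at least $c\kappa^2$.*

*Proof.* See Section A.6. ∎

By Lemma 1 applied to each block, the optimal point of this problem has condition number at most $\kappa$, and G-ISTA with step $\alpha^2$ succeeds in $\lceil2\kappa^2\rceil$ iterations.

**Remark 1.** The lower bounds apply to every relative accuracy of $1/2$ or better, but they make no claim about the asymptotic rate near $\Theta^*$. The proof of Theorem 4 gives no polynomial bound on the number of blocks. That theorem also does not cover a solver that separates the blocks and uses a different schedule for each.

## 5 The Hard Examples

### 5.1 Construction

Let $n\ge16$ be a power of $16$ and put $k=(n-1)/3$. Let $A_1,A_2,A_3$ be the adjacency matrices of the Cayley graphs on $\mathbb F_n$ generated by the three cosets of the nonzero cubes. These graphs are $k$-regular and partition the complete graph.

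The cubic Gauss sum over $\mathbb F_4$ equals $2$. By the Davenport–Hasse relation, it equals $-\sqrt n$ over $\mathbb F_n$. This gives the classical decomposition [19]

$$A_i=k\Pi+\tfrac{\sqrt n-1}{3}(I-\Pi)-\sqrt n\,E_i .$$

Here $\Pi=\mathbf 1\mathbf 1^T/n$, and $E_1,E_2,E_3$ are mutually orthogonal projections of rank $k$ with sum $I-\Pi$.

The space $\mathcal A$ spanned by $I,A_1,A_2,A_3$ is therefore closed under both inversion and soft thresholding. If $dI+\sum_i a_iA_i=x_0\Pi+\sum_i x_iE_i$ and $\bar x=(x_1+x_2+x_3)/3$, then

$$x_0=d+k\sum_j a_j,\qquad x_i=d+\tfrac{\sqrt n-1}{3}\sum_j a_j-\sqrt n\,a_i, \tag{2}$$

$$d=\bar x+\frac{x_0-\bar x}{n},\qquad a_i=\frac{\bar x-x_i}{\sqrt n}+\frac{x_0-\bar x}{n}. \tag{3}$$

Call $x_1,x_2,x_3$ the *bulk eigenvalues*.

Let $\mu_0\ge50$ be a large absolute constant, and let $\mu_0\le\mu\le\sqrt n/\mu_0$. Define $\rho=3\mu/(2k)$ and $\varepsilon=(\rho\sqrt n)^{1/2}$. Then $4\mu\le n\rho\le5\mu$, and $\varepsilon^2\le5/\mu_0$ is small. For $|s|\le1/2$, set

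$$S_s=(1-\rho)I-\frac{\varepsilon+\varepsilon^2}{\sqrt n}(A_1-A_2)-\frac{s\varepsilon^2}{3\sqrt n}(A_1+A_2-2A_3). \tag{4}$$

The starting point for $(S_s,\rho)$ is $\Theta_0=I$. The matrix $S_s+\rho I$ has eigenvalue $1$ on $\mathbf 1$, and its bulk eigenvalues are

$$\sigma_{1,2}=1\pm(\varepsilon+\varepsilon^2)+s\varepsilon^2/3,\qquad \sigma_3=1-2s\varepsilon^2/3.$$

In particular $0\prec S_s\preceq2I$.

**Lemma 2.** *The optimal point of $(S_s,\rho)$ satisfies $\Theta^*\preceq2I$.*

### 5.2 The mechanism

The following description is informal. With small steps and no momentum, the entries on $A_1$ grow positive, those on $A_2$ grow negative, and thresholding holds those on $A_3$ at zero. After total step length $\tau$, the eigenvalue on $\mathbf 1$ has velocity close to $\mu(s-\tau^2)$.

For small $s>0$, this eigenvalue rises and then falls towards zero with speed of order $\mu$, arriving at a time determined by $s$. The log-determinant term resists only at heights of order $1/\mu$. That layer is crossed in time $1/\mu^2$, and a schedule valid for all $s$ must always react on this time scale. The class $\mathcal P_p(\alpha,\beta)$ allows $\mu\asymp\min\{\kappa,\sqrt p\}$.

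## 6 Conclusion

For predetermined step sizes and Nesterov-type momentum, halving the objective gap inside the positive definite cone takes $\kappa\min\{\kappa,\sqrt p\}$ iterations in the worst case, up to logarithmic factors. When $p\ge\kappa^2$, the quadratic dependence on $\kappa$ in the analysis of G-ISTA cannot be improved within this family. The exact logarithmic factors for $p<\kappa^2$ remain open, as does a version of Theorem 4 in polynomial dimension.

## A Supplementary material

### A.1 Proof of Lemma 1

Write $V^+=\mathcal T_\zeta(V)$. Then

$$V^+=V+\zeta(V^{-1}-S-\rho Z),\qquad \|S+\rho Z\|_2\le\|S\|_2+p\rho\le1/\alpha, \tag{5}$$

where $Z$ is a subgradient of $\|\cdot\|_1$ at $V^+$. Part (a) follows because $x+\zeta/x$ increases on $[a,\infty)$.

Similarly $(\Theta^*)^{-1}=S+\rho Z^*$, where $Z^*$ is a subgradient at $\Theta^*$. Hence $\Theta^*\succeq\alpha I$, and $\Theta_0^{-1}$ is the diagonal part of $(\Theta^*)^{-1}$. This gives the eigenvalue bounds in (b). At both $\Theta_0$ and $\Theta^*$ one has $F=p-\log\det$, so $\Delta\le p\log\kappa$. The last claim in (b) holds because $F$ is $\beta^{-2}$-strongly convex on $\{0\prec\Theta\preceq\beta I\}$.

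Let $B(X,V)=f(X)-f(V)-\langle\nabla f(V),X-V\rangle\ge0$. For $X,V,V^+\succ0$, the subgradient inequality for $Z$ gives

$$\zeta F(X)\ge\zeta F(V^+)-\langle V^+-V,X-V^+\rangle+\zeta B(X,V)-\zeta B(V^+,V). \tag{6}$$

If $V,V^+\succeq\sqrt\zeta I$, then $\zeta B(V^+,V)\le\frac12\|V^+-V\|_F^2$, and so

$$\zeta F(V^+)+\tfrac12\|V^+-X\|_F^2\le\zeta F(X)+\tfrac12\|V-X\|_F^2. \tag{7}$$

By (a), this applies to every step of G-ISTA with $\zeta\le\alpha^2$. Taking $X=V$ shows that $F$ decreases. Taking $X=\Theta^*$ and summing gives $F(\Theta_t)-F^*\le\|\Theta_0-\Theta^*\|_F^2/(2\zeta t)$, which proves (c). ∎

### A.2 Proof of Lemma 2

G-ISTA with a small step stays in $\mathcal A$ and converges, so $\Theta^*\in\mathcal A$. Use the coordinates $a_i,x_i$ of (2) for $\Theta^*$, and write

$$(\Theta^*)^{-1}=S_s+\rho\Big(I+\sum_i b_iA_i\Big),$$

where $|b_i|\le1$ and $b_i=\operatorname{sgn}a_i$ whenever $a_i\ne0$. The bulk eigenvalues satisfy $1/x_i=\sigma_i+O(\varepsilon^2)$. Hence $x_1<x_3<x_2<2$ and $a_1>a_3>a_2$.

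Suppose that $x_0>2$. Then $\sum a_i>0$ by (3). Since $1/x_0=1+\rho k\sum b_i$, also $|\sum b_i|\le1/\mu$.

It follows that $a_1>0$ and $b_1=1$. This forces $b_3<1$, so $a_3\le0$, $a_2<0$ and $b_2=-1$. Consequently $|b_3|\le1/\mu$ and $a_3=0$. By (2),

$$1/x_{1,2}=1\pm\varepsilon+s\varepsilon^2/3+O(\varepsilon^2/\mu),\qquad 1/x_3=1-2s\varepsilon^2/3+O(\varepsilon^2/\mu).$$

Therefore

$$\sqrt n\sum_i a_i=2x_3-x_1-x_2=2\varepsilon^2(s-1)+O(\varepsilon^3+\varepsilon^2/\mu)<0,$$

a contradiction. ∎

### A.3 The trajectory on the hard examples

Fix a schedule and put $G_t=(\Theta_{t+1}-V_t)/\zeta_t$. Define

$$v_0=0,\qquad v_{t+1}=\theta_tv_t+\zeta_t,\qquad r_t=\zeta_t/v_{t+1}.$$

Define probability vectors $\pi_t$ on $\{0,\dots,t\}$ by $\pi_t(t)=r_t$ and $\pi_t(l)=(1-r_t)\pi_{t-1}(l)$ for $l<t$. By induction, $\Theta_{t+1}-\Theta_t=v_{t+1}\sum_l\pi_t(l)G_l$. Hence

$$V_{t+1}-V_t=\sum_{l\le t}c_{t,l}G_l,\qquad c_{t,l}=\theta_{t+1}v_{t+1}\pi_t(l)+\zeta_t1_{\{l=t\}}\ge0. \tag{8}$$

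Set

$$h_t=\sum_lc_{t,l}=\theta_{t+1}v_{t+1}+\zeta_t,\qquad \tau_t=\sum_{i<t}h_i.$$

Then $V_t-V_0$ is a nonnegative combination of $G_0,\dots,G_{t-1}$ with total weight $\tau_t$. All these weights depend only on the schedule.

From now on, $\tau_*<1$ is a small absolute constant, and $\mu_0$ is chosen large after it. For the problem $(S_s,\rho)$, let $\lambda_t$ and $g_t$ be the eigenvalues of $V_t$ and $G_t$ on $\mathbf 1$. Put $\underline\lambda_t=\min_{l\le t}\lambda_l\le1$.

**Lemma 3.** *Let the schedule be admissible for $(S_s,\rho)$, and let $\tau_t\le\tau_*$. Then the bulk eigenvalues of $V_t$ are $1+O(\varepsilon\tau_t)$. If $t<T$, then*

$$-C_0\min\{\mu,1/\underline\lambda_t\}-\frac{\mu(|s|+\tau_t^2)}{100}\ \le\ g_t-\mu(s-\tau_t^2)\ \le\ \frac{C_0}{\underline\lambda_t}+\frac{\mu(|s|+\tau_t^2)}{100}. \tag{9}$$

*The constant $C_0$ and the implied constant do not depend on $\tau_*$ or $\mu_0$.*

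*Proof.* In (5), the matrix $Z$ lies in $\mathcal A$ and has entries in $[-1,1]$. The bulk eigenvalues of $\rho Z$ are therefore $O(\varepsilon^2)$. If those of $V_l$ are within $\varepsilon$ of $1$, those of $G_l$ are $O(\varepsilon)$. The first claim follows by induction.

Equation (5) also gives $-C\mu\le g_t\le1/\lambda_t+C\mu$. This proves (9) when $\underline\lambda_t<3/\mu$.

Assume now that $\underline\lambda_t\ge3/\mu$. We show by induction that for $l\le t$,

$$G_l=d'I+\frac{y'}{\sqrt n}(A_1-A_2)+\frac{z'}{\sqrt n}(A_1+A_2),\qquad |y'-\varepsilon|\le\varepsilon/2,\quad |z'|\le\varepsilon^2.$$

Given this for earlier indices, $V_l$ has the same form, with coefficients $d,y,z$ satisfying $\varepsilon\tau_l/2\le y\le2\varepsilon\tau_l$ and $|z|\le\varepsilon^2\tau_l$. Its bulk eigenvalues obey $x_{1,2}=x_3-z\mp y$. Put $w_i=1/x_i$, let $\bar w$ be their mean, and define

$$\chi=w_1+w_2-2w_3,\qquad \xi=\frac{1/\lambda_l-\bar w}{\sqrt n}.$$

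Then

$$\chi=\frac{2y^2}{(x_3-z)x_1x_2}+\frac{2z}{x_3(x_3-z)}=O(\varepsilon^2\tau_l),\qquad |\xi|\le\frac{2}{\underline\lambda_t\sqrt n}\le\frac{\varepsilon^2}{4}. \tag{10}$$

By (3) and (4), the entries of $V_l^{-1}-S_s$ on $A_3$ equal $(\chi/3+\xi-2s\varepsilon^2/3)/\sqrt n$. They have modulus less than $\rho$, so thresholding leaves $\Theta_{l+1}$ zero on $A_3$. On the remaining positions, $V_l^{-1}-S_s-\rho(I+A_1-A_2)$ has coefficients

$$d'=\bar w-1+\frac{\xi}{\sqrt n},\qquad y'=\varepsilon+\frac{w_2-w_1}{2}=\varepsilon+O(\varepsilon\tau_l),\qquad z'=\frac{s\varepsilon^2}{3}-\frac\chi6+\xi. \tag{11}$$

These satisfy the stated bounds. Since $y\ge|z|$ and $y'>|z'|$, the resulting entries are positive on $A_1$ and negative on $A_2$, for every $\zeta_l>0$. The diagonal of $\Theta_{l+1}$ is positive by admissibility. The signs used in (11) are thus the correct ones, which completes the induction.

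It follows from (11) that $y=\varepsilon\tau_l(1+O(\tau_l))$. Put $\Xi=\varepsilon^2(|s|+\tau_t^2)+1/(\underline\lambda_t\sqrt n)$. At each index $l\le t$, one has $|z'|\le C(\Xi+|z|)$. Also, $|z|$ is at most $\tau_t$ times the largest of these $|z'|$. For small $\tau_*$, this gives $|z|\le C\tau_t\Xi$.

Finally, $g_t=d'+(2k/\sqrt n)z'$, where $d'=O(1)$ and $2k/\sqrt n=3\mu/\varepsilon^2\le\sqrt n$. Substituting (10) and (11) yields

$$g_t=\mu(s-\tau_t^2)+O\big(\tau_t\mu(|s|+\tau_t^2)\big)+O(1/\underline\lambda_t).$$

This implies (9) for small $\tau_*$. ∎

### A.4 Restrictions on admissible schedules

Put $\gamma=1/(\mu T)$. Let $\Gamma$ be a finite grid in $[-1/2,1/2]$ containing both endpoints. Throughout this subsection, the schedule is assumed admissible for every $(S_s,\rho)$ with $s\in\Gamma$.

The grid is taken so fine that the following holds. If $\tau_t\le\tau_*$ and $\lambda_l(s)\ge2\gamma$ for all $l\le t$, then each neighbor $s'$ of $s$ satisfies

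$$|\lambda_l(s')-\lambda_l(s)|\le\gamma\qquad\text{for all }l\le t. \tag{12}$$

The required mesh depends only on $n$, $\mu$ and $T$, and not on the schedule. Indeed, $V_l(s)\succeq2\gamma I$ by Lemma 3, and inversion is $\gamma^{-2}$-Lipschitz on $\{V\succeq\gamma I\}$. Soft thresholding is nonexpansive, and all steps and momenta used to produce $V_1,\dots,V_t$ are at most $1$.

Define $u_t=h_t^{-1}\sum_lc_{t,l}\tau_l^2$. Call an index $t\ge1$ *fresh* if

$$u_t\ \ge\ \frac25\tau_t^2-\frac1{10\mu\tau_t}.$$

This holds automatically when $\mu\tau_t^3\le1/4$. Otherwise it asks that recent gradients carry a fair share of the weight in (8). For $j\le t$, put

$$\Sigma_{j,t}=\sum_{i=j}^t\sum_{l\le i}\frac{c_{i,l}}{\tau_{t+1}-\tau_l}.$$

**Lemma 4.** *Let $t<T$ satisfy $\tau_t\le\tau_*$, $\tau_{t+1}\ge8/\mu$ and $h_t\ge\gamma$, and let $1,\dots,t$ be fresh. Let $q\in[\mu^{1/3},\mu]$ satisfy*

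$$\sum_{i=j}^th_i\big(\tau_i^{-1}+\mu\tau_i^2\big)\ge q(\tau_{t+1}-\tau_j)\qquad\text{for all }1\le j\le t. \tag{13}$$

*Then there is $j\in\{0,\dots,t\}$ with*

$$\Sigma_{j,t}\ge c_1q^2(\tau_{t+1}-\tau_j), \tag{14}$$

*where $c_1>0$ is absolute. In particular $h_t\le1/(c_1q^2)$.*

*Proof.* Let $\psi(\tau)=\min\{1/4,\ q(\tau_{t+1}-\tau)/200\}$. This function is nonincreasing, and $\psi(\tau_t)\ge\gamma$. Call $s\in\Gamma$ *high* if $\lambda_l(s)\ge\psi(\tau_l)$ for all $l\le t$. For such $s$, also $\underline\lambda_l\ge\psi(\tau_l)$.

The point $s=1/2$ is high, since (9) and induction give $g_l>0$ and $\lambda_l\ge1$. Fix the smallest high $s$. For $j\le t$, write $\ell=\tau_{t+1}-\tau_j$. Admissibility and the upper bound in (9) give

$$0<\lambda_{t+1}\le\Big[\lambda_j+\mu\sum_{i=j}^th_i\Big(s+\frac{|s|}{100}-0.99u_i\Big)\Big]+4C_0\ell+\frac{200C_0}{q}\Sigma_{j,t}.$$

As $4C_0\le q/100$, it suffices to find $j$ for which the bracket is at most $-3q\ell/100$.

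If $s=-1/2$, take $j=0$. Then $\lambda_0=1\le\mu\ell/8$, and the bracket is at most $-\mu\ell/4$.

Suppose that $s>-1/2$. By (12) and minimality, there is $j\le t$ with $\lambda_j\le2\psi(\tau_j)\le1/2$. Necessarily $j\ge1$. The lower bound in (9) gives

$$\frac12\ge\lambda_j\ge1+\mu\tau_j\Big(s-\frac{|s|}{100}\Big)-\frac{1.01}{3}\mu\tau_j^3-C_0\int_0^{\tau_j}\min\{\mu,1/\psi(\tau)\}\,d\tau.$$

The integral is at most $4\tau_*+O(q^{-1}\log\mu)$, so the last term has modulus at most $1/4$. Thus

$$s-\frac{|s|}{100}\le\frac{1.01}{3}\tau_j^2-\frac{1}{4\mu\tau_j}.$$

For either sign of $s$, this implies

$$s+\frac{|s|}{100}\le0.35\,\tau_j^2-\frac1{5\mu\tau_j}.$$

The right side increases with $\tau_j$. For $j\le i\le t$, freshness therefore gives

$$\mu\Big(s+\frac{|s|}{100}-0.99u_i\Big)\le-\frac1{25}\big(\tau_i^{-1}+\mu\tau_i^2\big).$$

Since $\lambda_j\le q\ell/100$, condition (13) bounds the bracket by $q\ell/100-q\ell/25$, as required.

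The last claim follows from $\Sigma_{j,t}\le\ell/h_t$. ∎

Condition (13) always holds with $q=\mu^{1/3}$. Applying the lemma whenever $h_t\ge8/\mu$ shows that

$$h_t\le C\mu^{-2/3}\qquad\text{if }t<T,\ \tau_t\le\tau_*\text{ and }1,\dots,t\text{ are fresh}. \tag{15}$$

The next lemma removes the freshness assumption for schedules that are not extremely long.

**Lemma 5.** *There is an absolute $c_2>0$ such that, if $\log T\le c_2\mu^{1/3}$, every index $1\le t<T$ with $\tau_t\le\tau_*$ is fresh.*

*Proof.* Suppose that $m$ is the first such index that is not fresh, and put $b=\tau_m$. Then $b\ge\mu^{-1/3}/2$ and $u_m<2b^2/5$. Let $m_0$ be the first index with $\tau_{m_0}\ge3b/4$. By (15), $m_0<m$. Set

$$\delta=\frac b{100T}\ge\gamma,\qquad L=1+\log(100T),\qquad \Lambda_i=\sum_{l\le i}\frac{c_{i,l}}{\max\{\delta,\tau_{i+1}-\tau_l\}}.$$

We bound $\Lambda=\sum_{i=m_0}^{m-1}\Lambda_i$ from both sides.

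*Lower bound.* Let $t<m$ satisfy $\tau_{t+1}>0.85b$ and $h_t\ge\delta$. Lemma 4 with $q=\mu^{1/3}$ gives an index interval $[j,t]$, of length $\ell=\tau_{t+1}-\tau_j$, such that

$$c_1\mu^{2/3}\ell\le\Sigma_{j,t}\le\sum_{i=j}^t\Lambda_i.$$

Also $\Sigma_{j,t}\le\sum_{i\le t}h_i/(\tau_{t+1}-\tau_i)\le L$. For small $c_2$ this forces $\ell\le b/100$, and hence $j\ge m_0$.

Start at $t=m-1$ and move backwards. Skip $t$ if $h_t<\delta$. Otherwise select its interval $[j,t]$ and continue from $j-1$. Stop once $\tau_{t+1}\le0.85b$.

The skipped steps have total length at most $b/100$. The selected intervals are disjoint and have total length at least $b/8$. Therefore $\Lambda\ge c_1\mu^{1/3}/16$.

*Upper bound.* Since $u_m<2b^2/5$, the weights $c_{m,l}/h_m$ give mass at least $1/4$ to $\{l<m_0\}$. By (8), so does $\pi_m$. This means that $\prod_{i=m_0}^m(1-r_i)\ge1/4$. Consequently $\sum_{i=m_0}^mr_i\le2$, and for $m_0\le i\le m$,

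$$\pi_i(l)\le4\pi_m(l),\qquad v_{i+1}\le4b\prod_{j=m_0+1}^{i}\theta_j. \tag{16}$$

The second inequality uses $v_{i+1}=\theta_iv_i/(1-r_i)$ and $v_{m_0+1}\le\sum_{l\le m_0}\zeta_l\le b$.

For each fixed $l$,

$$\sum_{i=l}^{m-1}\frac{h_i}{\max\{\delta,\tau_{i+1}-\tau_l\}}\le\int_0^b\frac{dx}{\max\{\delta,x\}}=L.$$

The terms $\theta_{i+1}v_{i+1}\pi_i(l)\le4h_i\pi_m(l)$ in (8) therefore contribute at most $4L$ to $\Lambda$.

The remaining terms are $\zeta_i/\max\{\delta,h_i\}$. Each is at most $1$, and it is at most $2r_i$ unless both $\theta_{i+1}<1/2$ and $v_{i+1}>\delta$. If there are $\nu\ge1$ such exceptional indices, then (16) at the last of them gives $\delta<4b\,2^{1-\nu}$. Thus $\nu\le CL$, and $\Lambda\le CL$.

The two bounds are incompatible when $c_2$ is small and $\mu_0$ is large. ∎

**Lemma 6.** *Suppose that $\tau_T>\tau_*$ and that all indices $t\ge1$ with $\tau_t\le\tau_*$ are fresh. Let*

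$$\mathcal I=\{t:\ \tau_*/2\le\tau_t\le\tau_*,\ \ h_t\ge\tau_*/(8T)\},\qquad Q=c_1(\mu\tau_*^2/16)^2.$$

*Then $\sum_{t\in\mathcal I}h_t\ge\tau_*/4$, and for each $t\in\mathcal I$ there is $j\le t$ with*

$$\Sigma_{j,t}\ge Q(\tau_{t+1}-\tau_j). \tag{17}$$

*In particular $h_t\le1/Q$ on $\mathcal I$, and $T\ge|\mathcal I|\ge c\mu^2$.*

*Proof.* By (15), the steps starting in $[\tau_*/2,\tau_*]$ have total length at least $3\tau_*/8$. Those excluded from $\mathcal I$ have total length at most $\tau_*/8$.

Let $t\in\mathcal I$. The $h_i$-weighted mean of $\tau_i^2$ over $j\le i\le t$ is at least its mean over $0\le i\le t$. By (15), the latter is at least $\tau_t^2/4\ge\tau_*^2/16$. So (13) holds with $q=\mu\tau_*^2/16$, and Lemma 4 applies. ∎

### A.5 Proof of Theorem 1

Scale so that $\beta=2$ and $\alpha=2/\kappa$. Fix a schedule that succeeds on all of $\mathcal P_p(\alpha,\beta)$. Define polynomials $R_t$, of degree at most $t$, by

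$$R_0=1,\qquad R_{t+1}(x)=R_t(x)-x\sum_{l\le t}c_{t,l}R_l(x).$$

For $x\ge0$, the sequence $R_t(-x)$ is nondecreasing in $t$.

**Lemma 7.** *One has $\tau_T\ge1$ and $T\ge\kappa/12$. Moreover,*

$$R_T(-x)\le2^{-1/2}\exp(8T\sqrt x/\kappa)\qquad\text{for }x\ge1/4. \tag{18}$$

*Proof.* Fix $w\in(1/2,\kappa/2)$. Let $S$ equal $wI$ except that $S_{12}=S_{21}=-\delta$, and let $\rho=\delta^2$. For small $\delta>0$ this problem is in the class, and $\|\Theta_0-\Theta^*\|_F\asymp\delta$.

Let $\delta\to0$ with the schedule fixed. By induction, $G_l=-w^2(V_l-\Theta^*)+O(\delta^2)$ and

$$V_l-\Theta^*=R_l(w^2)(\Theta_0-\Theta^*)+O(\delta^2).$$

For $H=O(\delta)$, one has $F(\Theta^*+H)-F^*=w^2\|H\|_F^2/2+O(\delta^3)$. Success therefore implies $|R_T|\le2^{-1/2}$ on $[1/4,\kappa^2/4]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $T$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{T\sqrt{2y}}$ at $\pm(1+y)$, for $y\ge0$. An affine change of variable gives (18). Since $R_T(-1/4)\ge1$, it follows that $T\ge\kappa/12$.

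Finally, induction gives $|R_t(x)-1|\le e^{x\tau_t}-1$ for $x\ge0$. At $x=1/4$, this yields $e^{\tau_T/4}\ge2-2^{-1/2}$, and so $\tau_T\ge1$. ∎

Put

$$\mu=\frac{\min\{\kappa,\sqrt p\}}{4\mu_0}. \tag{19}$$

It suffices to prove that $T\ge c\kappa\mu/\log^3(2+\kappa/\mu)$, so assume $T\le\kappa\mu$. If $\mu<\mu_0$ or $\log T>c_2\mu^{1/3}$, then $\mu\le C\log^3(2+\kappa/\mu)$, and the bound follows from $T\ge\kappa/12$. Assume that neither holds.

Let $n$ be the largest power of $16$ with $n\le p$. Then $\mu\le\sqrt n/\mu_0$. The padded problems $(S_s\oplus(1-\rho)I_{p-n},\rho)$ belong to the class, by Lemma 2 and the estimate

$$\|S_s\|_2+p\rho\le2+80\mu\le\kappa/2.$$

Their iterates and optimal points are those of $(S_s,\rho)$ with an identity block appended. Hence Lemmas 5 and 6 apply. It remains to show that (17) makes $R_T$ grow rapidly on the negative axis.

Fix $t\in\mathcal I$, let $j$ be as in (17), and put $\ell=\tau_{t+1}-\tau_j$. The terms of $\Sigma_{j,t}$ with denominator above $2/Q$ contribute at most $Q\ell/2$. The other denominators lie in $[\tau_*/(8T),2/Q]$. Cover this range by $J\le C\log(2+\kappa/\mu)$ dyadic intervals $(D/2,D]$ with $D\le2/Q$. For one of these values of $D$,

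$$\sum_{i=j}^t\ \sum_{\substack{l\le i\\ \tau_{t+1}-\tau_l\le D}}c_{i,l}\ \ge\ \frac{QD\ell}{4J}. \tag{20}$$

By the pigeonhole principle, a single $D$ serves a subset $\mathcal G\subset\mathcal I$ with $\sum_{t\in\mathcal G}h_t\ge\tau_*/(4J)$. Set

$$x=\frac{12J}{QD^2}\ge\frac14,\qquad \Psi_t=\exp\Big(\frac1D\sum_{i\in\mathcal G,\ i<t}h_i\Big).$$

We claim that $R_t(-x)\ge\Psi_t$ for all $t$. This holds at $t=0$, and the induction step is immediate when $t\notin\mathcal G$. When $t\in\mathcal G$, use (20) and the inequality $\Psi_l\ge\Psi_{t+1}e^{-(\tau_{t+1}-\tau_l)/D}$ to obtain

$$R_{t+1}(-x)=R_j(-x)+x\sum_{i=j}^t\sum_{l\le i}c_{i,l}R_l(-x)\ge\Psi_{t+1}\big(e^{-\ell/D}+\ell/D\big)\ge\Psi_{t+1}.$$

Comparing the claim at $t=T$ with (18) gives

$$\frac{\tau_*}{4JD}\le\frac{8T}{\kappa D}\sqrt{\frac{12J}{Q}}.$$

Thus $T\ge c\kappa\mu J^{-3/2}$, which completes the proof. ∎

### A.6 Proofs of Theorems 3 and 4

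*Proof of Theorem 3.* Scale as above and define $\mu$ by (19). If $\mu<\mu_0$, the claim holds for small $c$. Otherwise the schedule is admissible for every $(S_s,\rho)$, and $\tau_T\ge1$ by Lemma 7.

Direct calculation gives $h_0=\zeta$ and, for $1\le t<T-1$,

$$h_t=\frac{\zeta(t+4)}4,\qquad \tau_t=\frac{\zeta t(t+7)}8,\qquad v_{t+1}\pi_t(l)=\zeta\,\frac{l(l+1)(l+2)}{t(t+1)(t+2)}.$$

The ratio $u_t/\tau_t^2$ determined by these formulas is independent of $\zeta$ and tends to $\int_0^14x^7dx=1/2$. So all indices beyond an absolute constant are fresh. This includes $T-1$, for which $u_{T-1}=\tau_{T-1}^2$. The earlier indices are fresh too, because (15) at $t=0$ gives $\zeta\le C\mu^{-2/3}$, and hence $\mu\tau_t^3\le1/4$ for them.

Lemma 6 therefore applies, with no restriction on $T$. Take $t=\min\mathcal I$, so that $t<T-1$. For $l\le i\le t$,

$$c_{i,l}\le2\zeta,\qquad \tau_{t+1}-\tau_l\ge\zeta(t+1-l)(t+8)/8.$$

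Inserting these bounds in (17) gives

$$Q\le\frac{128(1+\log T)}{\zeta(t+8)^2}\le\frac{16(1+\log T)}{\tau_t}\le\frac{32(1+\log T)}{\tau_*}.$$

Since $Q\ge c\min\{p,\kappa^2\}$, the theorem follows. ∎

*Proof of Theorem 4.* Choose $\mu$ and $n$ as in Section A.5 with $p=\lfloor\kappa^2\rfloor$. Let $\Gamma$ be fine enough for every $T\le\mu^2$, and put $S=\bigoplus_{s\in\Gamma}S_s$. Each block lies in $\mathcal P_n(2/\kappa,2)$, and Algorithm 1 acts on the blocks separately.

Consider an admissible schedule with $T\le\mu^2$. Lemma 5 applies for large $\kappa$. If $\tau_T>\tau_*$, Lemma 6 gives $T\ge c\kappa^2$. It remains to show that the schedule fails if $\tau_T\le\tau_*$.

Work in one block, with $W=(\Theta^*)^{-1}$ and $\varphi(\nu)=\nu-1-\log\nu$. The optimality condition gives $\langle S_s,\Theta\rangle+\rho\|\Theta\|_1\ge\langle W,\Theta\rangle$, with equality at $I$ and at $\Theta^*$. Hence

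$$F(\Theta)-F^*\ge\sum_\nu\varphi(\nu),$$

where $\nu$ runs over the eigenvalues of $W\Theta$. Equality holds at $\Theta_0=I$.

The bulk eigenvalues of $W$ are $1+\varepsilon$, $1-\varepsilon$ and $1$, up to errors $O(\varepsilon^2)$. Its remaining eigenvalue lies in $[1/2,C\mu]$. As $k\varepsilon^2=3\mu\sqrt n/2$, the initial gap of the block is

$$k\varepsilon^2\big(1+O(\varepsilon+n^{-1/2})\big).$$

By Lemma 3, the bulk eigenvalues of $\Theta_T$ are $1+O(\varepsilon\tau_*)$. The final gap is therefore at least $k\varepsilon^2(1-O(\varepsilon+\tau_*))$. Every block retains more than half of its gap, and so does their sum. ∎

### A.7 Proof of Theorem 2

By Lemma 1(c), it suffices to treat the case $p\log\kappa\le\kappa^2$. In this subsection, unmarked norms are Frobenius norms. Put

$$K=\lceil1600\,p\log\kappa\rceil\ge1600\Delta,\qquad \zeta=\frac{\alpha^2}{25},\qquad M_t=4+\frac{t-1}K.$$

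First take $K$ steps of size $4\zeta$ without momentum, and call the last two iterates $X_0$ and $X_1$. For $t\ge1$, continue with

$$P_t=\frac{X_t-X_{t-1}}{M_t},\qquad Y_t=X_t+(M_{t+1}-1)P_t,\qquad X_{t+1}=\mathcal T_\zeta(Y_t).$$

The momenta $(M_{t+1}-1)/M_t$ lie in $[0,1]$.

Let $\Phi=\zeta(F-F^*)$. Let $e_t\ge0$ be the least number such that

$$\Phi(X)\ge\Phi(X_t)-\langle P_t,X-X_t\rangle-e_t\qquad\text{for all }X\succ0. \tag{21}$$

Define

$$U_t=\|P_t\|^2+\frac{2e_t}{M_t(M_t-1)},\qquad \mathcal E_t=\Phi(X_t)+\tfrac12M_t^2\|P_t\|^2.$$

**Lemma 8.** *For all $t\ge1$,*

$$X_t\succeq\Big(\frac12+\frac1{25}\Big)\alpha I,\qquad \|X_t-X_{t-1}\|^2\le M_t^2U_t\le\frac{64\zeta\Delta}{K}\le\Big(\frac\alpha{25}\Big)^2. \tag{22}$$

*Moreover $Y_t\succeq\alpha I/2$, and both $U_t$ and $\mathcal E_t$ are nonincreasing.*

*Proof.* During the first $K$ steps, the iterates stay in $\{V\succeq\alpha I\}$. The map $\mathcal T_{4\zeta}$ is nonexpansive there, because $0\preceq4\zeta\nabla^2f\preceq I$. The displacement lengths are thus nonincreasing, and (7) gives $\|X_1-X_0\|^2\le8\zeta\Delta/K$.

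By (6), $e_1\le\zeta B(X_1,X_0)\le\|X_1-X_0\|^2/50$. It follows that

$$U_1\le\zeta\Delta/K,\qquad \mathcal E_1\le2\zeta\Delta.$$

This proves (22) for $t=1$.

Assume (22) up to $t$. Then $Y=Y_t\succeq\alpha I/2$, and Lemma 1(a) gives the eigenvalue bound for $X_{t+1}$. Write $M=M_{t+1}$, $P=P_t$ and $P'=P_{t+1}$, so that

$$X_{t+1}-Y=M(P'-P)+P,\qquad X_t-Y=-(M-1)P.$$

*Monotonicity of $U_t$.* Two affine minorants of $\Phi$ are available. The first is (6) with the term $B(X,Y)$ dropped. The second is (21), with $\Phi(X_t)$ bounded below by (6) at $X=X_t$. Their average with weights $1/M$ and $(M-1)/M$ has slope $-P'$. Evaluating it at $X_{t+1}$ gives

$$e_{t+1}\le\frac{M-1}M\Big(e_t-M^2\langle P'-P,P'\rangle-\zeta B(X_t,Y)\Big)+\zeta B(X_{t+1},Y). \tag{23}$$

Let $\|H\|_Y=\|Y^{-1/2}HY^{-1/2}\|$, so that $\zeta\|H\|_Y^2\le\frac4{25}\|H\|^2$. The quantity $B(Y+H,Y)$ is the sum of $\nu-\log(1+\nu)$ over the eigenvalues $\nu$ of $Y^{-1/2}HY^{-1/2}$. This function is at most $\nu^2$ for $\nu\ge-1/2$, and at least $\nu^2/3$ for $|\nu|\le1/2$.

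By (5), $X_{t+1}-Y\succeq-\alpha I/25$. By (22), $\|X_t-Y\|\le\alpha/25$. Hence

$$B(X_{t+1},Y)\le2M^2\|P'-P\|_Y^2+2\|P\|_Y^2,\qquad B(X_t,Y)\ge\tfrac13(M-1)^2\|P\|_Y^2.$$

Insert these bounds in (23), and use $2\langle P'-P,P'\rangle=\|P'\|^2-\|P\|^2+\|P'-P\|^2$. Since $M\ge4$,

$$\frac{(M-1)^3}{3M}\ge2,\qquad \frac{8M^2}{25}\le\frac{M(M-1)}2.$$

The terms in $\|P\|_Y^2$ and $\|P'-P\|^2$ can therefore be discarded. What remains is

$$U_{t+1}\le\|P_t\|^2+\frac{2e_t}{M_{t+1}^2}\le U_t-\frac{U_t-\|P_t\|^2}{M_t}\le U_t. \tag{24}$$

*The speed bound.* Inequality (7) at $X=X_t$ gives

$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac12\big(M_t^2-(M_{t+1}-1)^2\big)\|P_t\|^2\le\mathcal E_t-\tfrac12M_t\|P_t\|^2.$$

Thus $\sum_{i\le t}M_i\|P_i\|^2\le4\zeta\Delta$. By (24),

$$M_iU_i\le M_i\|P_i\|^2+M_i^2(U_i-U_{i+1}).$$

Summing by parts and using $M_i^2-M_{i-1}^2\le M_i/2$ gives

$$\sum_{i\le t}M_iU_i\le2(4\zeta\Delta+16U_1)\le16\zeta\Delta.$$

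Finally, $M_{t+1}^2\le16+\frac3K\sum_{i\le t}M_i$. Since $U_i$ is nonincreasing,

$$M_{t+1}^2U_{t+1}\le16U_1+\frac3K\sum_{i\le t}M_iU_i\le\frac{64\zeta\Delta}K.$$

This completes the induction. ∎

By Lemma 8, the schedule is admissible. Taking $X=\Theta^*$ in (21) and using $e_t+\frac12M_t^2\|P_t\|^2\le\frac12M_t^2U_t$ gives

$$\mathcal E_t\le\frac{32\zeta\Delta}K+\frac{\|X_{t-1}-\Theta^*\|^2-\|X_t-\Theta^*\|^2}{2M_t}.$$

Multiply by $M_t$, sum over $t\le m$, and use the monotonicity of $\mathcal E_t$. Here $\sum_{t\le m}M_t\ge m^2/(2K)$. Also $\|X_0-\Theta^*\|^2\le2\beta^2\Delta$, by (7) and Lemma 1(b). Therefore

$$F(X_m)-F^*\le\Big(\frac{32}K+\frac{50K\kappa^2}{m^2}\Big)\Delta.$$

For $m=\lceil15\kappa\sqrt K\rceil$, the right side is at most $\Delta/2$. The schedule has length at most $K+m\le C\kappa\sqrt{p\log\kappa}$. ∎
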